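# Heavy Tails in Decentralized Federated Learning: The Tail Index on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—With a constant learning rate, stochastic gradient descent (SGD) has heavy-tailed stationary iterates, even for least squares with Gaussian data. Decentralized SGD shares this property, but the dependence of its tail index on the network has remained open. In this paper, we determine that dependence for every symmetric mixing matrix $\mathbf C$ and every schedule of $\tau_1$ local updates followed by $\tau_2$ gossip steps. Let $\nu=(\max_{i,j}[\mathbf C^{\tau_2}]_{ij})^{-1/\tau_1}$ and $B=b\nu/\eta$, where $b$ is the batch size and $\eta$ the learning rate. For isotropic features in dimension $d$, the tail index equals $B^2/(B+d)$ up to universal constants, provided that a second-moment stability condition holds with a constant margin. For node-dependent covariances and positive semidefinite mixing, we find the leading constant as $\eta\to0$, exactly when $\tau_1$ is one or even and within a factor $2.4$ otherwise. As consequences, federated averaging over $N$ nodes raises the index by a factor of order $N^{1/\tau_1}$ rather than $N$, and on bounded-degree expanders the index is $\Theta(b)$ at learning rates where centralized SGD has index $\Omega(d)$.

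**Index Terms**—Decentralized machine learning, federated learning, heavy tails, random matrix products.

## I. Introduction

Training data are increasingly held by many devices that cannot pool them. Federated averaging (FedAvg) [1] lets each device take several SGD steps before a server averages the models. Decentralized SGD (D-SGD) [2], [3] and diffusion [4] replace the server by gossip among neighbors. Cooperative SGD [5] combines gossip with local steps. The decentralized federated learning (DFL) scheme of [6] alternates $\tau_1$ local updates with $\tau_2$ gossip steps.

The theory of these methods mostly concerns first and second moments. Rates in terms of the spectral gap were unified in [7] and refined using the whole spectrum in [8]. For isotropic Gaussian least squares, the work in [9] showed that an *effective number of neighbors* decides which learning rates are stable in mean square. The stationary bias and variance were expanded in [10], where the variance is of order $1/N$ to first order, whatever the topology.

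Second moments do not describe rare large errors. Sampling noise enters SGD multiplicatively, and Kesten's theory of random recursions [11] then leads to power-law stationary tails [12]–[14]. The exponent $\alpha$ of the power law is called the *tail index*, and a smaller index means heavier tails. Such exponents have also been linked to generalization [15]. Here the algorithm itself creates the heavy tails, unlike in works that assume heavy-tailed gradient noise, such as [16].

The closest work to ours is that of Gürbüzbalaban, Hu, Şimşekli, Yuan and Zhu [17], who asked how decentralization affects $\alpha$. They proved that D-SGD has heavy tails and characterized $\alpha$ implicitly through an infinite product of random matrices. They bounded it from below through the norm of a single factor, and compared D-SGD with centralized SGD and, by an expansion for weak coupling, with SGD without communication. The single-factor bound gives no information when $d>Nb$, since every factor then has norm at least one. To the best of our knowledge, the order of $\alpha$ was not known even on a ring, and the effect of local updates and repeated gossip had not been determined. We make the following contributions.

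- **Tail Index on Every Network:** For the isotropic Gaussian model used in [9], [13], [17], we prove upper and lower bounds on $\alpha$ that match up to universal constants. They are uniform in the network, $N$, $d$, $b$, $\eta$, $\tau_1$ and $\tau_2$. The formula depends on the network only through the largest entry of $\mathbf C^{\tau_2}$.

- **Exact Constants:** For heterogeneous covariances, we express $\lim_{\eta\to0}\eta\alpha$ through the diagonal of a resolvent. With positive semidefinite weights and small $\eta$, D-SGD has heavier tails than SGD without communication on every connected network, while diffusion has lighter tails.

- **Heavy Tails in High Dimension:** Centralized SGD has $\alpha=\Omega(d)$ once it is stable with a constant margin. On sparse networks with the same margin, $\alpha$ can stay bounded as $d\to\infty$.

Section II gives the system model, and Section III introduces the network gain. Section IV contains the main result. Section V derives the exact constants. Examples are discussed in Section VI, and Section VII concludes. Complete proofs are in the appendices.

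### A. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_p\triangleq(\mathbb E\|X\|^p)^{1/p}$. The $i$-th coordinate vector of $\mathbb R^N$ is $\mathbf 1_i$, and $\mathbf J$ is the matrix with all entries $1/N$. A vector $\mathbf x\in\mathbb R^{Nd}$ has node blocks $\mathbf x^{(i)}\in\mathbb R^d$. An $N\times N$ matrix acts on such vectors through its Kronecker product with $\mathbf I_d$, which we denote by the same symbol.

## II. System Model

There are $N$ nodes. Node $i$ draws independent samples $(\mathbf a,y)$ with
$$\mathbf a\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_i),\qquad y=\mathbf a^\top\mathbf w_*^{(i)}+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma_i^2).$$
Here $\boldsymbol\Sigma_i\succ0$, $\sigma_i>0$, and $\varepsilon$ is independent of $\mathbf a$. The local optima $\mathbf w_*^{(i)}\in\mathbb R^d$ are arbitrary. A fresh mini-batch of size $b$ gives the stochastic gradient and Hessian
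$$g_i(\mathbf w)=\frac1b\sum_{l=1}^b\mathbf a_l(\mathbf a_l^\top\mathbf w-y_l),\qquad \mathbf H=\frac1b\sum_{l=1}^b\mathbf a_l\mathbf a_l^\top .$$

The network is described by a symmetric matrix $\mathbf C$ with nonnegative entries and unit row sums. Put $\mathbf P\triangleq\mathbf C^{\tau_2}$. We consider two learning strategies.

**DFL [6]:** In each round, every node repeats $\mathbf w^{(i)}\leftarrow\mathbf w^{(i)}-\eta g_i(\mathbf w^{(i)})$ for $\tau_1$ steps. The nodes then gossip $\tau_2$ times, so that $\mathbf w\leftarrow\mathbf P\mathbf w$.

**D-SGD [2], [3], [17]:** In each round, $\mathbf w^{(i)}\leftarrow\sum_jC_{ij}\mathbf w^{(j)}-\eta g_i(\mathbf w^{(i)})$. For this strategy we set $\tau_1=\tau_2=1$.

## III. The Network Gain

### A. Motivation

We begin with a heuristic, which is not used in the proofs. Let $\boldsymbol\Sigma_i=\mathbf I$. Suppose that in each local step one node draws a feature of squared norm $ub/\eta$, aligned with its current error. This has probability roughly $\exp(-\tau_1ub/(2\eta))$ and multiplies that error by $(u-1)^{\tau_1}$.

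Gossip then dilutes the error. Some node still receives a fraction $P_{ij}$ of it, and the same event can recur at that node. The error therefore grows once $u$ is of order $P_{ij}^{-1/\tau_1}$, which suggests $\alpha\approx bP_{ij}^{-1/\tau_1}/\eta$ for the largest $P_{ij}$. The main task is to rule out more likely scenarios that involve many nodes or many rounds.

### B. Matrix Form

Let $\mathbf e_k\triangleq\mathbf w_k-\mathbf w_*$ be the stacked error after round $k$. The local updates of node $i$ map its error $\mathbf x$ to $\mathbf D_k^{(i)}\mathbf x+\mathbf n_k^{(i)}$. Here $\mathbf D_k^{(i)}$ is a product of $\tau_1$ independent factors $\mathbf I-\eta\mathbf H$, and $\mathbf n_k^{(i)}$ is linear in the label noises. Let $\mathbf D_k$ be the block diagonal matrix with blocks $\mathbf D_k^{(i)}$, and set
$$\mathbf F\triangleq\mathbf P\ \text{ for DFL},\qquad \mathbf F\triangleq\mathbf I\ \text{ for D-SGD}.$$
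Both strategies then read
$$\mathbf e_k=\mathbf M_k\mathbf e_{k-1}+\mathbf F\mathbf n_k+(\mathbf P-\mathbf I)\mathbf w_*,\qquad \mathbf M_k\triangleq\mathbf P+\mathbf F(\mathbf D_k-\mathbf I).\tag{1}$$
We define the *network gain* $\nu\ge1$ and the scale $B$ by
$$\nu\triangleq\Big(\max_{i,j}F_{ij}\Big)^{-1/\tau_1},\qquad B\triangleq\frac{b\nu}{\eta}.$$

### C. Special Cases

**Table I: Network gain of distributed SGD methods**

| Method | Parameters | Gain $\nu$ |
|---|---|---|
| Centralized SGD | DFL, $\mathbf C=\mathbf J$, $\tau_1=1$ | $N$ |
| FedAvg | DFL, $\mathbf C=\mathbf J$ | $N^{1/\tau_1}$ |
| Diffusion | DFL, $\tau_1=\tau_2=1$ | $1/\max_{i,j}C_{ij}$ |
| D-SGD | any $\mathbf C$ | $1$ |
| No communication | $\mathbf C=\mathbf I$ | $1$ |

## IV. Tail Analysis

### A. Preliminaries

**Definition 1 (Tail Index).** If (1) has a unique stationary law, and $\mathbf e_\infty$ has that law, then
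$$\alpha\triangleq\sup\{p\ge0:\mathbb E\|\mathbf e_\infty\|^p<\infty\}.$$

In particular, if $\Pr(\|\mathbf e_\infty\|>r)$ is of order $r^{-a}$, as in Kesten-type theorems, then $a=\alpha$.

**Assumption 1.** We have $\boldsymbol\Sigma_i=\mathbf I$ for all $i$ and $0<\eta\le1/2$. For D-SGD, we also have $\mathbf C\succeq0$.

### B. Second-Moment Stability

Under Assumption 1, put $q\triangleq1-\eta$ and $Q\triangleq q^{\tau_1}$. Then $\mathbb E\mathbf D_k=Q\mathbf I$. The mean $\mathbf A\triangleq\mathbb E\mathbf M_k$ equals $Q\mathbf P$ for DFL and $\mathbf C-\eta\mathbf I$ for D-SGD. In both cases $\|\mathbf A\|=Q<1$. Define
$$\boldsymbol\Phi_s\triangleq Q\mathbf A^{s-1}\mathbf F,\qquad G_i\triangleq\sum_{s\ge1}\sum_j[\boldsymbol\Phi_s]_{ij}^2,\qquad G\triangleq\max_iG_i,$$
$$\Gamma(x)\triangleq\big((1+x)^{\tau_1}-1\big)G,\qquad \beta\triangleq\frac{\eta^2(d+1)}{bq^2}.$$
The number $\beta$ is the relative variance injected by one local update. The number $G$ measures how much injected variance a node retains. For $\tau_1=1$, the condition $\Gamma(\beta)<1$ is a form of the stability condition of [9]. The function $\Gamma$ is increasing and convex on $[0,\infty)$, with $\Gamma(0)=0$.

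### C. Tail Results

**Proposition 1 (Tail Index on Every Network).** *Let Assumption 1 hold.*

*1) If $\Gamma(\beta)<1$, then (1) has a unique stationary law, and this law has finite variance. If all $G_i$ are equal and $\Gamma(\beta)\ge1$, then no stationary law has finite variance.*

*2) If $\Gamma(32\beta)\le1$, then*
$$\frac1{1024}\cdot\frac{B^2}{B+d}\ \le\ \alpha\ \le\ 60\cdot\frac{B^2}{B+d}.\tag{2}$$

*Proof.* We sketch the argument here and give all details in Appendix A.

For the lower bound, we show that the noise of one node in one round affects a $p$-th moment in two ways:
$$\mathbb E\big\|\mathbf u+(\mathbf D_k^{(i)}/Q-\mathbf I)\mathbf x\big\|^p\le\big(\|\mathbf u\|^2+V\|\mathbf x\|^2\big)^{p/2}+K\|\mathbf x\|^p\tag{3}$$
for all $\mathbf u,\mathbf x\in\mathbb R^d$. The term with $V$ behaves like a variance, and it accumulates over the network with weights $[\boldsymbol\Phi_s]_{ij}^2$. The term with $K$ accounts for rare large samples. It accumulates with weights $|[\boldsymbol\Phi_s]_{ij}|^p$, which are controlled by the largest entry of $\mathbf F$.

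For the upper bound, we follow the error back and forth across a pair of nodes with the largest $F_{ij}$. ∎

All $G_i$ are equal on vertex-transitive weighted networks. There, the hypothesis of part 2) differs from the exact condition for finite variance only by a factor $32$ in the noise level. Some such hypothesis is needed. For centralized SGD with $\Gamma(\beta)=1$, the variance is infinite although $B^2/(B+d)$ is of order $d$.

**Corollary 1.** *Under Assumption 1, if $\eta\le b\nu/(32(d+1))$, then $\alpha=\Theta(b\nu/\eta)$ on every network, with universal constants.*

*Proof.* The hypothesis says that $32\beta\le\nu\eta/q^2$. Hence $\Gamma(32\beta)\le1$ by (7) in Appendix A. Since $B\ge d$, the claim follows from (2). ∎

**Remark 1 (Impact of $\tau_1$).** Centralized SGD multiplies the index of a single node by a factor of order $N$. For FedAvg the factor is $N^{1/\tau_1}$, although the averaging is exact. Two local steps reduce it to $\sqrt N$, and $\log_2N$ local steps reduce it to a constant.

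**Remark 2 (Impact of $\tau_2$).** Consider DFL on a graph of maximum degree $\Delta$, and let $\zeta\triangleq\|\mathbf C-\mathbf J\|$. We have $P_{ij}\le1/N+\zeta^{\tau_2}$, and each row of $\mathbf P$ has at most $(\Delta+1)^{\tau_2}$ nonzero entries. Therefore
$$\tfrac12\min\{N,\zeta^{-\tau_2}\}\le\nu^{\tau_1}\le\min\{N,(\Delta+1)^{\tau_2}\}.$$
On bounded-degree expanders, the gain grows exponentially in the ratio $\tau_2/\tau_1$ until it reaches order $N^{1/\tau_1}$.

## V. Exact Constants for Small Learning Rates

We now allow arbitrary covariances and put $L_i\triangleq\|\boldsymbol\Sigma_i\|$. All parameters other than $\eta$ are fixed.

**Assumption 2.** $\mathbf P\succeq0$.

This holds if $\mathbf C\succeq0$ or if $\tau_2$ is even. For real $\lambda$ with $|\lambda|>1$, define
$$\delta_i(\lambda)\triangleq1+\frac1{[\mathbf F(\lambda\mathbf I-\mathbf P)^{-1}]_{ii}},\qquad \theta^\pm\triangleq\min_i\ \inf_{\pm\lambda>1}\frac{\tau_1\big(1+|\delta_i(\lambda)|^{1/\tau_1}\big)}{2L_i\ln|\lambda|}.\tag{4}$$
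Here $\delta_i(\lambda)$ is the factor by which node $i$ alone must multiply its error to give a round the eigenvalue $\lambda$.

**Proposition 2 (Exact Leading Constant).** *Under Assumption 2, (1) has a unique stationary law for all small $\eta$, and*
$$\lim_{\eta\to0}\frac{\eta\alpha}{b}=\begin{cases}\theta^-,&\tau_1=1,\\ \theta^+,&\tau_1\text{ even}.\end{cases}$$
*For odd $\tau_1\ge3$, all limit points lie in $[\theta^+,\theta^-]$. For every $\tau_1$, they lie in $[\theta_*,2.4\,\theta_*]$, where $\theta_*\triangleq\min_iF_{ii}^{-1/\tau_1}/L_i$.*

*Proof.* Appendix B contains the details. We bound the norm of a symmetrized round matrix by a convex function of the squared sample norms at the $N$ nodes. For a given total, this function is largest when one node carries everything. This yields an integrable bound on the $p$-th power of the norm. Conversely, we exhibit a single-node event whose repetition attains the bound when $\tau_1$ is one or even. ∎

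Let $\theta_0\triangleq\min_{t>1}\frac{t+1}{2\ln t}\approx1.796$.

**Corollary 2.** *Let the network be connected, with $N\ge2$, $\mathbf C\succeq0$ and all $L_i=L$. Write $\ell\triangleq\lim_{\eta\to0}\eta L\alpha/b$. Then*
$$\frac{\mathrm e}2\le\ell_{\text{D-SGD}}<\ell_{\text{no communication}}=\theta_0<\ell_{\text{diffusion}}\le\ell_{\text{centralized}}=N\theta_0 .$$

*Proof.* For $\tau_1=1$, formula (4) gives
$$\ell=\min_i\min_{t>1}\frac1{2[\mathbf F(t\mathbf I+\mathbf P)^{-1}]_{ii}\ln t}.$$
The inner minimum is attained because the ratio diverges at both ends. For $x\in[0,1]$,
$$\frac x{t+1}\le\frac x{t+x}\le\frac1{t+1}\le\frac1{t+x}\le\frac1t,$$
and the two middle inequalities are strict for $x<1$. Apply these to the eigenvalues of $\mathbf C$, and use $1/N\le C_{ii}<1$. ∎

**Remark 3 (Impact of the Update Order).** D-SGD and diffusion send the same number of messages. Diffusion is known to have better stability properties [18]. Its advantage in tail index is a factor of order $1/\max_iC_{ii}$, which can be as large as $N$.

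## VI. Examples and Discussion

*1) Effect of the topology:* Consider diffusion in the range of Corollary 1. On two cliques of size $n$ joined by one edge, with all edge weights $1/(n+1)$, the spectral gap is $O(n^{-2})$. Yet $\nu=(n+1)/2$, so the index has the centralized order. On a bounded-degree expander the gap is constant, but the index has the order of a single node. A large spectral gap is thus neither necessary nor sufficient for light tails.

*2) Effect of the dimension:* Consider diffusion under Assumption 1 with $d\ge b$, and let $c>0$ be a small enough constant.

- On a family of bounded-degree graphs with $\zeta$ bounded away from one, $G\le1/(N\eta)+O(1)$. If $N\ge\sqrt{d/b}$ and $\eta=c\sqrt{b/d}$, then $\Gamma(32\beta)\le1$, and (2) gives $\alpha=\Theta(b)$.

- On the ring with weights $1/3$, $G\le1/(N\eta)+O(\eta^{-1/2})$. If $N\ge(d/b)^{1/3}$ and $\eta=c(b/d)^{2/3}$, then (2) gives $\alpha=\Theta(b^{2/3}d^{1/3})$.

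In both cases, centralized SGD with the same $N$, $b$ and $\eta$ has $\alpha=\Omega(d)$. Sparse gossip keeps the variance finite at learning rates well above the single-node limit of order $b/d$, as found in [9]. It does not control the higher moments to the same extent.

## VII. Conclusion

We have determined the tail index of decentralized and federated SGD for Gaussian least squares. Under a constant stability margin, the index is of order $B^2/(B+d)$, and the network and schedule enter only through the gain $\nu$. We have also found the leading constant for small learning rates when $\tau_1$ is one or even. Our results do not give the order of $\alpha$ when $\Gamma(32\beta)>1$ or the exact constant for odd $\tau_1\ge3$, and they do not cover nonquadratic losses.

## Appendix A: Proof of Proposition 1

### A. Preliminaries of Proof

Let $\boldsymbol\Pi_k\triangleq\mathbf M_k\cdots\mathbf M_1$. The first lemma removes the additive terms of (1). Reductions of this kind are standard [19]. It holds for arbitrary covariances.

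**Lemma 1.** *Let $p\ge1$.*

*a) If $\|\boldsymbol\Pi_k\mathbf x\|_p\to0$ for every deterministic $\mathbf x$, then (1) has a unique stationary law, and its $p$-th moment is finite.*

*b) If some stationary law has a finite $p$-th moment, then $\sup_k\|\boldsymbol\Pi_k\|_p<\infty$.*

*Proof.* a) Applying the hypothesis to a basis gives $\|\boldsymbol\Pi_k\|_p\to0$. This sequence is submultiplicative by independence, so it decays geometrically. The additive term $\mathbf r_k$ of (1) has all moments. Hence $\sum_{k\ge1}\mathbf M_1\cdots\mathbf M_{k-1}\mathbf r_k$ converges in $L^p$, and its law is stationary. Two solutions driven by the same samples differ by $\boldsymbol\Pi_k(\mathbf e_0-\mathbf e_0')$, which tends to zero in probability. This gives uniqueness.

b) Start from the stationary law. Take one sample from the last local step of node $i$ in round 1, with feature $\mathbf a$ and label noise $\varepsilon$. Then $\mathbf e_{k+1}$ is the sum of
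$$\frac\eta b\,\varepsilon\,\mathbf M_{k+1}\cdots\mathbf M_2(\mathbf F\mathbf 1_i\otimes\mathbf a)$$
and terms that do not involve $\varepsilon$. Changing the sign of $\varepsilon$ preserves the law of $\mathbf e_{k+1}$. So the displayed term has $L^p$ norm at most $\|\mathbf e_0\|_p$.

Write $\mathbf a=\boldsymbol\Sigma_i^{1/2}\mathbf z$. By Jensen's inequality, integrating out all but one coordinate of $\mathbf z$, the term remains bounded in $L^p$ when $\mathbf a$ is replaced by any column of $\boldsymbol\Sigma_i^{1/2}$. These columns span $\mathbb R^d$, so $\sup_k\|\boldsymbol\Pi_k\mathbf F\|_p<\infty$. This is the claim for D-SGD. For DFL, $\boldsymbol\Pi_{k+1}$ has the law of $\boldsymbol\Pi_k\mathbf F\mathbf D$, where $\mathbf D$ is an independent copy of $\mathbf D_1$. The claim follows because $\mathbf D$ has all moments. ∎

In the rest of this appendix, Assumption 1 holds and $\omega\triangleq\nu/q$. We need three elementary facts. The first is
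$$|[\boldsymbol\Phi_s]_{ij}|\le\omega^{-\tau_1},\qquad \omega^{-2\tau_1}\le G\le\nu^{-\tau_1}\frac{Q^2}{1-Q^2}.\tag{5}$$
For DFL, $\boldsymbol\Phi_s=Q^s\mathbf P^s$, and $\mathbf P^s$ is stochastic with entries at most $\nu^{-\tau_1}$. For D-SGD, $\nu=1$ and $\|\boldsymbol\Phi_s\|\le q^s$. This gives both upper bounds. The lower bound comes from the largest entry of $\boldsymbol\Phi_1$.

Second, for DFL and $x\ge0$,
$$\Gamma(x)\le1\ \Longrightarrow\ 1+x\le\omega^2.\tag{6}$$
Indeed, if row $i$ contains the largest entry of $\mathbf P$, then $[\mathbf P^{2s}]_{ii}\ge([\mathbf P^2]_{ii})^s\ge\nu^{-2\tau_1s}$. Thus $G\ge\sum_{s\ge1}\omega^{-2\tau_1s}=1/(\omega^{2\tau_1}-1)$.

Third,
$$\Gamma(\nu\eta/q^2)\le1.\tag{7}$$
To see this, note that $(1+\nu x)^{\tau_1}-1\le\nu^{\tau_1}((1+x)^{\tau_1}-1)$ by the binomial theorem. Take $x=\eta/q^2$, for which $1+x\le q^{-2}$, and use (5).

### B. The Supporting Lemmas

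For $p\ge4$, define
$$\gamma\triangleq\frac{8\eta^2(d+p)}{bq^2},\qquad \rho\triangleq(1+\gamma)^{p/2},\qquad \kappa\triangleq\Big(\frac{\gamma p}b\Big)^{p/2}.$$
Let $\mathbf T\triangleq(\mathbf I-\eta\mathbf H)/q$, so that $\mathbf T-\mathbf I=-(\eta/q)(\mathbf H-\mathbf I)$.

**Lemma 2 (One Local Update).** *For $p\ge4$, $c\ge0$ and $\mathbf u,\mathbf x\in\mathbb R^d$,*
$$\mathbb E\big(c+\|\mathbf u+(\mathbf T-\mathbf I)\mathbf x\|^2\big)^{p/2}\le\big(c+\|\mathbf u\|^2+\gamma\|\mathbf x\|^2\big)^{p/2}+\kappa\|\mathbf x\|^p.$$

*Proof.* Assume $\mathbf x\ne\mathbf 0$. The function $\psi(\mathbf h)\triangleq(c+\|\mathbf u+\mathbf h\|^2)^{p/2}$ is convex.

We first use the classical decoupling of Gaussian quadratic forms [20]. Let $\tilde{\mathbf a}_l$ be independent copies of the features. By Jensen's inequality, replacing $\mathbf a_l\mathbf a_l^\top-\mathbf I$ by $\mathbf a_l\mathbf a_l^\top-\tilde{\mathbf a}_l\tilde{\mathbf a}_l^\top$ does not decrease $\mathbb E\psi((\mathbf T-\mathbf I)\mathbf x)$. The new matrix equals $\mathbf s_l\mathbf t_l^\top+\mathbf t_l\mathbf s_l^\top$, where $\mathbf s_l,\mathbf t_l=(\mathbf a_l\pm\tilde{\mathbf a}_l)/\sqrt2$ are independent standard Gaussian vectors. By convexity and symmetry, we may further replace it by $2\mathbf s_l\mathbf t_l^\top$. Therefore
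$$\mathbb E\psi((\mathbf T-\mathbf I)\mathbf x)\le\mathbb E\psi\Big(\frac{2\eta\|\mathbf x\|}{bq}\sqrt\chi\,\mathbf z\Big),\tag{8}$$
where $\chi\sim\chi^2_b$ and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_d)$ are independent.

Next we integrate over $\mathbf z$. The Laplacian of $\psi$ is at most $p(d+p)\psi^{1-2/p}$. By the heat equation and Jensen's inequality, $f(t)\triangleq\mathbb E\psi(\sqrt t\,\mathbf z)$ satisfies $f'\le\frac p2(d+p)f^{1-2/p}$. Hence $f(t)^{2/p}\le f(0)^{2/p}+(d+p)t$. The right side of (8) is thus at most $\mathbb E(R+hZ)^{p/2}$, where
$$R=c+\|\mathbf u\|^2,\qquad h=\gamma\|\mathbf x\|^2/2,\qquad Z=\chi/b.$$

Finally, let $t=\max\{R+2h,\ 2ph/b\}$ and $s=ph/(2t)$, so that $s\le b/4$. The inequality $y\le\mathrm e^{y-1}$ gives
$$(R+hZ)^{p/2}\le t^{p/2}\exp\Big(\frac p2\cdot\frac{R+hZ-t}t\Big)\le t^{p/2}\mathrm e^{s(Z-2)}.$$
Moreover $\mathbb E\mathrm e^{sZ}=(1-2s/b)^{-b/2}\le\mathrm e^{2s}$. So the expectation is at most $t^{p/2}$, which is the larger of the two terms in the claim. ∎

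**Lemma 3 (One Round).** *For $p\ge4$, inequality (3) holds with*
$$V=(1+\gamma)^{\tau_1}-1,\qquad K=(\rho+\kappa)^{\tau_1}-\rho^{\tau_1}.$$
*For $p=2$, it holds with equality for $V=(1+\beta)^{\tau_1}-1$ and $K=0$.*

*Proof.* The matrix $\mathbf D_k^{(i)}/Q$ is a product $\mathbf T_{\tau_1}\cdots\mathbf T_1$ of independent copies of $\mathbf T$. The case $p=2$ follows from $\mathbb E\mathbf T=\mathbf I$ and $\mathbb E\|\mathbf T\mathbf x\|^2=(1+\beta)\|\mathbf x\|^2$.

For $p\ge4$, we prove the claim for $r$ factors by induction, with $V_r=(1+\gamma)^r-1$ and $K_r=(\rho+\kappa)^r-\rho^r$. The case $r=0$ is trivial. With $\mathbf h=(\mathbf T_1-\mathbf I)\mathbf x$, we have
$$\mathbf u+(\mathbf T_{r+1}\cdots\mathbf T_1-\mathbf I)\mathbf x=(\mathbf u+\mathbf h)+(\mathbf T_{r+1}\cdots\mathbf T_2-\mathbf I)(\mathbf x+\mathbf h).$$
Conditioning on $\mathbf T_1$, the $p$-th moment of this vector is at most
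$$\mathbb E\big(\|\mathbf u+\mathbf h\|^2+V_r\|\mathbf x+\mathbf h\|^2\big)^{p/2}+K_r\,\mathbb E\|\mathbf x+\mathbf h\|^p.$$
After completing the square, the first bracket has the form $(1+V_r)(c+\|\bar{\mathbf u}+\mathbf h\|^2)$, with deterministic $\bar{\mathbf u}$ and $c\ge0$. By Lemma 2, the first term is at most
$$\big(\|\mathbf u\|^2+V_r\|\mathbf x\|^2+(1+V_r)\gamma\|\mathbf x\|^2\big)^{p/2}+\rho^r\kappa\|\mathbf x\|^p,$$
and the second is at most $K_r(\rho+\kappa)\|\mathbf x\|^p$. It remains to note that $V_r+(1+V_r)\gamma=V_{r+1}$ and $K_r(\rho+\kappa)+\rho^r\kappa=K_{r+1}$. ∎

The next lemma sums (3) over nodes and rounds. It has the form of a Rosenthal inequality [21], and its induction on squared $L^p$ norms is in the spirit of [22]. Unlike in the general inequalities, no further factor depending on $p$ is lost.

**Lemma 4 (The Whole Network).** *Suppose that (3) holds for some $p\ge2$, and that*
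$$\vartheta\triangleq VG+\big(KG\,\omega^{-\tau_1(p-2)}\big)^{2/p}<1.$$
*Then $\|\boldsymbol\Pi_k\mathbf x_0\|_p\to0$ for every deterministic $\mathbf x_0$.*

*Proof.* Put $\mathbf x_k=\boldsymbol\Pi_k\mathbf x_0$ and $z_k=\max_j\|\mathbf x_k^{(j)}\|_p^2$. Since $\mathbf M_k=\mathbf A+Q\mathbf F(\mathbf D_k/Q-\mathbf I)$,
$$\mathbf x_k^{(i)}=(\mathbf A^k\mathbf x_0)^{(i)}+\sum_{s=1}^k\sum_j[\boldsymbol\Phi_s]_{ij}\big(\mathbf D_{k-s+1}^{(j)}/Q-\mathbf I\big)\mathbf x_{k-s}^{(j)}.$$
Add the terms one at a time, earlier rounds first. Consider the term $(s,j)$. Let $\phi=[\boldsymbol\Phi_s]_{ij}$, and let $\mathbf u$ and $\mathbf u'$ be the partial sums before and after it. The matrix $\mathbf D_{k-s+1}^{(j)}$ is independent of $(\mathbf u,\mathbf x_{k-s}^{(j)})$. By (3) and Minkowski's inequality in $L^{p/2}$,
$$\|\mathbf u'\|_p^p\le\big(\|\mathbf u\|_p^2+V\phi^2z_{k-s}\big)^{p/2}+K|\phi|^pz_{k-s}^{p/2}.$$
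For $R\ge0$, the function $y\mapsto(R+y^{2/p})^{p/2}$ has derivative at least one. Hence, for $y,y'\ge0$,
$$(R+y^{2/p})^{p/2}+y'\le\big(R+(y+y')^{2/p}\big)^{p/2}.$$
Induction over the terms now gives
$$\|\mathbf x_k^{(i)}\|_p^2\le Q^{2k}\|\mathbf x_0\|^2+V\sum_{s\le k,\,j}[\boldsymbol\Phi_s]_{ij}^2z_{k-s}+\Big(K\sum_{s\le k,\,j}|[\boldsymbol\Phi_s]_{ij}|^pz_{k-s}^{p/2}\Big)^{2/p}.\tag{9}$$
By (5), $\sum_{s,j}|[\boldsymbol\Phi_s]_{ij}|^p\le G\omega^{-\tau_1(p-2)}$. Thus $z_k\le\|\mathbf x_0\|^2+\vartheta\max_{k'<k}z_{k'}$, and $(z_k)$ is bounded. The weights in (9) are summable, so $\limsup z_k\le\vartheta\limsup z_k$. Therefore $z_k\to0$. ∎

### C. Proof of Proposition 1

**Part 1):** For $p=2$, Lemma 3 gives $\vartheta=\Gamma(\beta)$. Lemmas 4 and 1 then prove the first statement.

For the second, suppose that all $G_i$ equal $G$, and start from a stationary law with finite variance. Write (1) as $\mathbf e_k=\mathbf A\mathbf e_{k-1}+Q\mathbf F\mathbf m_k+(\mathbf P-\mathbf I)\mathbf w_*$, where
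$$\mathbf m_k=(\mathbf D_k/Q-\mathbf I)\mathbf e_{k-1}+\mathbf n_k/Q.$$
The blocks $\mathbf m_k^{(j)}$ are centered, and they are uncorrelated with each other and with $\mathbf e_0$. Since $\sigma_j>0$,
$$\mathbb E\|\mathbf m_k^{(j)}\|^2>\big((1+\beta)^{\tau_1}-1\big)\mathbb E\|\mathbf e_0^{(j)}\|^2.$$
Unroll the recursion, use the symmetry of $\boldsymbol\Phi_s$, and let $k\to\infty$. This gives
$$\mathbb E\|\mathbf e_0\|^2\ge G\sum_j\mathbb E\|\mathbf m_1^{(j)}\|^2>\Gamma(\beta)\,\mathbb E\|\mathbf e_0\|^2,$$
so $\Gamma(\beta)<1$.

**The lower bound in (2):** Put $\alpha_0=B^2/(B+d)$ and $p=\alpha_0/512$. Convexity gives $\Gamma(\beta)\le1/32$, so $\alpha\ge2$ by part 1). This proves the bound if $p<4$.

Assume $p\ge4$. Since $p\le B/32$,
$$2\gamma\le\max\Big\{32\beta,\ \frac{32\eta^2p}{bq^2}\Big\}\le\max\Big\{32\beta,\ \frac{\nu\eta}{q^2}\Big\}.$$
The hypothesis and (7) give $\Gamma(2\gamma)\le1$. By convexity, $VG=\Gamma(\gamma)\le1/2$.

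Next, $\gamma p/(b\omega^2)=8p(d+p)/B^2\le8p(d+B)/B^2=1/64$. Using $64p\le4^p$ for $p\ge4$, we get
$$\bar\kappa\triangleq\frac{\kappa}{\omega^{p-2}}=\frac{\gamma p}b\Big(\frac{\gamma p}{b\omega^2}\Big)^{p/2-1}\le\gamma p\,8^{2-p}\le2^{-p}\gamma.$$
Let $\bar\rho=\rho/\omega^{p-2}$. If $\tau_1\ge2$, then (6) gives $\bar\rho\le1+\gamma$. If $\tau_1=1$, then $\bar\rho$ cancels in the first line below. In either case,
$$\begin{aligned}K\omega^{-\tau_1(p-2)}&=(\bar\rho+\bar\kappa)^{\tau_1}-\bar\rho^{\tau_1}\\&\le(1+\gamma+2^{-p}\gamma)^{\tau_1}-(1+\gamma)^{\tau_1}\\&\le2^{-p}\big((1+2\gamma)^{\tau_1}-1\big),\end{aligned}$$
where the last step uses convexity. Therefore $\vartheta\le\frac12+(2^{-p}\Gamma(2\gamma))^{2/p}\le\frac34$. Lemmas 4 and 1 give $\alpha\ge p$.

**The upper bound in (2):** Let $p\ge2$ be such that the stationary $p$-th moment is finite. By part 1), $\alpha$ is the supremum of such $p$. For a unit vector $\mathbf v$, let $r_p=\|(\mathbf I-\eta\mathbf H)\mathbf v\|_p$. By rotation invariance, $r_p$ does not depend on $\mathbf v$, and $\|\mathbf D_k^{(j)}\mathbf v\|_p=r_p^{\tau_1}$.

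Choose $i$ and $j$, possibly equal, with $F_{ij}=\nu^{-\tau_1}$. Let $\mathbf x_k=\boldsymbol\Pi_k\mathbf x_0$, where all blocks of $\mathbf x_0$ are nonzero. Subtract from $\mathbf x_k^{(i)}$ its conditional expectation given everything except $\mathbf D_k^{(j)}$. What remains is $F_{ij}(\mathbf D_k^{(j)}-Q\mathbf I)\mathbf x_{k-1}^{(j)}$. Hence
$$2\|\mathbf x_k^{(i)}\|_p\ge\nu^{-\tau_1}(r_p^{\tau_1}-1)\|\mathbf x_{k-1}^{(j)}\|_p.$$
The same holds with $i$ and $j$ exchanged. These norms are bounded by Lemma 1 b), so $r_p^{\tau_1}\le2\nu^{\tau_1}+1$. It follows that $r_p\le3\nu$, and then that $\|b\mathbf H\mathbf v\|_p\le4B$.

Splitting $b\mathbf H\mathbf v$ along $\mathbf v$ and its orthogonal complement shows that $\|b\mathbf H\mathbf v\|^2$ has the law of $\chi\cdot(\chi+\chi')$. Here $\chi\sim\chi^2_b$ and $\chi'\sim\chi^2_{d-1}$ are independent. By Stirling's formula, a standard normal variable $z$ satisfies $\|z\|_r^2\ge r/3$ for $r\ge2$. Consequently
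$$\frac{2p}3\le\|\chi\|_p\le4B,\qquad \frac{p(d-1)}3\le\|\chi\|_{p/2}\|\chi'\|_{p/2}\le16B^2.$$
Since $B\ge2$, we obtain $p(B+d)\le6B(B+1)+48B^2\le60B^2$. This completes the proof. ∎

## Appendix B: Proof of Proposition 2

### A. Preliminaries of Proof

Under Assumption 2, define
$$\mathbf S_k\triangleq\mathbf P+\mathbf F^{1/2}(\mathbf D_k-\mathbf I)\mathbf F^{1/2},\qquad \mathbf f_i\triangleq\mathbf F^{1/2}\mathbf 1_i.$$
For D-SGD, $\mathbf S_k=\mathbf M_k$. For DFL,
$$\boldsymbol\Pi_k=\mathbf P^{1/2}\mathbf S_k\cdots\mathbf S_2\mathbf P^{1/2}\mathbf D_1,\qquad \mathbf S_k\cdots\mathbf S_1=\mathbf P^{1/2}\mathbf D_k\boldsymbol\Pi_{k-1}\mathbf P^{1/2}.$$
So Lemma 1 also holds with $\mathbf S_k\cdots\mathbf S_1$ in place of $\boldsymbol\Pi_k$. We drop the index $k$ when considering one round.

Write each feature of node $i$ as $\boldsymbol\Sigma_i^{1/2}$ times a standard Gaussian vector. Stack these vectors for one round into $\mathbf z$, and put $\boldsymbol\xi=\sqrt{\eta/b}\,\mathbf z$. Then $\mathbf S$ is a polynomial in $\boldsymbol\xi$ whose coefficients do not depend on $\eta$. Let $U_i$ be the squared norm of the part of $\boldsymbol\xi$ belonging to node $i$, and let $U=\sum_iU_i$. The norms $\|\eta\mathbf H\|$ of the $\tau_1$ steps of node $i$ sum to at most $L_iU_i$.

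We have $F_{ii}>0$, because $\mathbf F\succeq0$ has no zero row. For $|\lambda|>1$, the matrix determinant lemma shows that
$$\lambda\text{ is an eigenvalue of }\mathbf P+(\delta-1)\mathbf f_i\mathbf f_i^\top\iff\delta=\delta_i(\lambda).\tag{10}$$
Since $0\preceq\mathbf P\preceq\mathbf I$, for $t>1$ we have
$$\frac{t-1}{F_{ii}}\le\delta_i(t)-1\le\frac t{F_{ii}},\qquad \frac t{F_{ii}}\le1-\delta_i(-t)\le\frac{t+1}{F_{ii}}.\tag{11}$$
In particular, $\delta_i(\lambda)$ has the sign of $\lambda$.

Let $\underline\theta=\theta^-$ if $\tau_1=1$, and $\underline\theta=\theta^+$ otherwise. Let $\overline\theta=\theta^-$ for odd $\tau_1$, and $\overline\theta=\theta^+$ for even $\tau_1$. We will show that all limit points of $\eta\alpha/b$ lie in $[\underline\theta,\overline\theta]$.

### B. The Supporting Lemmas

**Lemma 5.** *We have $\underline\theta\ge\theta_*$ and $\overline\theta\le2.4\,\theta_*$.*

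*Proof.* By (11), $|\delta_i(\lambda)|\le(1+|\lambda|)/F_{ii}$. Taking $|\lambda|=\mathrm e^{\tau_1}$ in (4) gives $\overline\theta\le\frac{2+\mathrm e}2\theta_*$.

If $\tau_1=1$, then $1+|\delta_i(-t)|\ge t/F_{ii}$, and $t\ge2\ln t$ gives $\theta^-\ge\theta_*$. If $\tau_1\ge2$, put $y=(t-1)^{1/\tau_1}$. Then $\delta_i(t)^{1/\tau_1}\ge yF_{ii}^{-1/\tau_1}$ and $2\ln t\le\tau_1\ln(1+y^2)\le\tau_1y$. Hence $\theta^+\ge\theta_*$. ∎

**Lemma 6 (One Node Is Extremal).** *For all samples, $\|\mathbf S\|\le\exp\big(U/(2\underline\theta)\big)$.*

*Proof.* We may assume $\|\mathbf S\|>1$.

First let $\tau_1=1$. Then $\mathbf S$ is symmetric and
$$\mathbf P-\sum_iL_iU_i\mathbf f_i\mathbf f_i^\top\preceq\mathbf S\preceq\mathbf I.$$
The least eigenvalue of the left side is concave in $(U_i)$. On the simplex $\sum_iU_i=U$, it is therefore smallest at a vertex. So for some $i$, the least eigenvalue $\lambda$ of $\mathbf P-L_iU\mathbf f_i\mathbf f_i^\top$ satisfies $\lambda\le-\|\mathbf S\|$. By (10) and (4),
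$$L_iU=1+|\delta_i(\lambda)|\ge2\theta^-L_i\ln|\lambda|,$$
which proves the claim.

Now let $\tau_1\ge2$, so that $\mathbf S=\mathbf P^{1/2}\mathbf D\mathbf P^{1/2}$ and $\sum_i\mathbf f_i\mathbf f_i^\top=\mathbf P$. We have $\|\mathbf I-\eta\mathbf H\|\le\max\{1,\|\eta\mathbf H\|-1\}$. Applying the AM–GM inequality to the factors that exceed one gives
$$\|\mathbf D^{(i)}\|\le\varphi(L_iU_i),\qquad \varphi(y)\triangleq\max\Big\{1,\ \max_{r=1,\dots,\tau_1}(y/r-1)_+^r\Big\}.$$
The function $\varphi$ is convex, with $\varphi(0)=1$. By the Cauchy–Schwarz inequality,
$$\|\mathbf S\|\le\lambda_{\max}\Big(\sum_i\varphi(L_iU_i)\mathbf f_i\mathbf f_i^\top\Big).$$
The right side is convex in $(U_i)$, so it is largest at a vertex of the simplex. Write $\Lambda_i(\delta)=\lambda_{\max}(\mathbf P+(\delta-1)\mathbf f_i\mathbf f_i^\top)$. Then there are $i$ and $r\le\tau_1$ such that
$$1<\|\mathbf S\|\le\Lambda_i\big((u-1)^r\big),\qquad u=L_iU/r>2.$$
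For a unit vector $\mathbf v\in\mathbb R^N$, the weights $(\mathbf f_j^\top\mathbf v)^2$ sum to at most one. Jensen's inequality therefore gives $\Lambda_i(\delta^t)\ge\Lambda_i(\delta)^t$ for $\delta,t\ge1$. Hence $\lambda\triangleq\Lambda_i((u-1)^{\tau_1})\ge\|\mathbf S\|^{\tau_1/r}>1$. By (10), $\delta_i(\lambda)=(u-1)^{\tau_1}$, and (4) yields
$$\ln\|\mathbf S\|\le\frac r{\tau_1}\ln\lambda\le\frac{ru}{2L_i\theta^+}=\frac U{2\theta^+}.\qquad∎$$

### C. Proof of Proposition 2

**The lower bound:** Fix $0<\theta<\underline\theta$ and let $p=\theta b/\eta$. By Lemma 6,
$$\|\mathbf S\|^p\le\exp\Big(\frac{\theta}{2\underline\theta}\|\mathbf z\|^2\Big).\tag{12}$$
The right side is integrable and does not depend on $\eta$.

We claim that $\max_{\|\mathbf x\|=1}\mathbb E\|\mathbf S\mathbf x\|^p<1$ for all small $\eta$. Otherwise there are $\eta_n\to0$ and unit vectors $\mathbf x_n\to\mathbf x$ with $\mathbb E\|\mathbf S\mathbf x_n\|^p\ge1$, where $\mathbf S$ and $p$ are taken at $\eta_n$. For fixed $\mathbf z$,
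$$\mathbf S=\mathbf P-\eta\mathbf F^{1/2}\bar{\mathbf H}\mathbf F^{1/2}+O(\eta^2).$$
Here $\bar{\mathbf H}$ is block diagonal, and its $i$-th block is the sum of the $\tau_1$ Hessians of node $i$. There are two cases.

- If $\mathbf P\mathbf x\ne\mathbf x$, then $\|\mathbf P\mathbf x\|<1$, and $\|\mathbf S\mathbf x_n\|^p\to0$.

- If $\mathbf P\mathbf x=\mathbf x$, then $\mathbf F^{1/2}\mathbf x=\mathbf x$ and $\|\mathbf S\mathbf x_n\|^2\le1-2\eta_n(\mathbf x^\top\bar{\mathbf H}\mathbf x+o(1))$. Hence $\limsup_n\|\mathbf S\mathbf x_n\|^p\le\exp(-\theta b\,\mathbf x^\top\bar{\mathbf H}\mathbf x)$, which is less than one almost surely.

In both cases, (12) and the reverse Fatou lemma give $\limsup_n\mathbb E\|\mathbf S\mathbf x_n\|^p<1$. This contradiction proves the claim.

By independence of the rounds, $\|\mathbf S_k\cdots\mathbf S_1\mathbf x\|_p\to0$ for every $\mathbf x$. Lemma 1 a) gives a unique stationary law with $\alpha\ge\theta b/\eta$. Thus $\liminf_{\eta\to0}\eta\alpha/b\ge\underline\theta$.

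**The upper bound:** Fix a node $i$ and a number $\lambda$ of sign $(-1)^{\tau_1}$ with $|\lambda|>1$. Put $u=1+|\delta_i(\lambda)|^{1/\tau_1}$, so that $(1-u)^{\tau_1}=\delta_i(\lambda)$. Let $\mathbf v$ be a unit top eigenvector of $\boldsymbol\Sigma_i$.

Define $\boldsymbol\xi_0$ by giving the first sample in each local step of node $i$ the value $\sqrt{u/L_i}\,\mathbf v$, and all other samples the value zero. Then $\|\boldsymbol\xi_0\|^2=\tau_1u/L_i$. At $\boldsymbol\xi_0$, the matrix $\mathbf S$ equals
$$\mathbf S^\circ=\mathbf P+(\delta_i(\lambda)-1)(\mathbf f_i\otimes\mathbf v)(\mathbf f_i\otimes\mathbf v)^\top.$$
By (10), this symmetric matrix has the eigenvalue $\lambda$, with a unit eigenvector $\mathbf x^\circ$. By interlacing, its other eigenvalues lie in $[0,1]$.

Fix $0<\epsilon<(|\lambda|-1)/4$. Suppose that $\|\mathbf S-\mathbf S^\circ\|\le\epsilon$ and $\mathbf x=s\mathbf x^\circ+\mathbf x_\perp$, with $\mathbf x_\perp\perp\mathbf x^\circ$ and $\|\mathbf x_\perp\|\le|s|$. The component of $\mathbf S\mathbf x$ along $\mathbf x^\circ$ then has size at least $(|\lambda|-2\epsilon)|s|$, and its orthogonal part has size at most $(1+2\epsilon)|s|$. So $\mathbf S\mathbf x$ lies in the same cone. If $\|\mathbf S-\mathbf S^\circ\|\le\epsilon$ in $k$ consecutive rounds, it follows that $\|\mathbf S_k\cdots\mathbf S_1\|\ge(|\lambda|-2\epsilon)^k$.

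The inequality $\|\mathbf S-\mathbf S^\circ\|\le\epsilon$ holds whenever $\boldsymbol\xi\in\boldsymbol\xi_0+\mathcal B$, for a centered ball $\mathcal B$ that does not depend on $\eta$. Shifting the Gaussian density and using the symmetry of $\mathcal B$, we get, for small $\eta$,
$$\Pr(\boldsymbol\xi\in\boldsymbol\xi_0+\mathcal B)\ge\mathrm e^{-b\|\boldsymbol\xi_0\|^2/(2\eta)}\Pr(\boldsymbol\xi\in\mathcal B)\ge\frac12\exp\Big(-\frac{b\tau_1u}{2\eta L_i}\Big).$$
Therefore
$$\mathbb E\|\mathbf S_k\cdots\mathbf S_1\|^p\ge\Big[\frac12\exp\Big(-\frac{b\tau_1u}{2\eta L_i}\Big)(|\lambda|-2\epsilon)^p\Big]^k.$$
By Lemma 1 b), the bracket is at most one for every $1\le p<\alpha$. Hence
$$\limsup_{\eta\to0}\frac{\eta\alpha}b\le\frac{\tau_1u}{2L_i\ln(|\lambda|-2\epsilon)}.$$
Letting $\epsilon\to0$ and optimizing over $i$ and $\lambda$ gives $\limsup_{\eta\to0}\eta\alpha/b\le\overline\theta$.

Finally, $\underline\theta=\overline\theta$ when $\tau_1$ is one or even, and Lemma 5 gives the last statement of the proposition. ∎
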